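# Optimal Probability Estimation at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how accurately the combined probabilities of the symbols seen $0,1,\ldots,n$ times in $n$ samples can be estimated with probability $1-\delta$, for every $\delta\in[e^{-n},1/2]$. One linear-time estimator is optimal in both $\ell_1$ distance and KL divergence. The optimal dependence on $\delta$ differs from the parametric one, and in KL divergence it contains an unavoidable squared iterated logarithm.

**Keywords:** Good-Turing estimators, high-probability bounds, minimax quantiles, empirical Bayes

## 1. Introduction

When the alphabet is large compared with the sample, individual probabilities cannot be learned. The total probability $M_\mu$ of the symbols observed $\mu$ times can still be learned, uniformly over all discrete distributions.

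Acharya et al. (2013) estimated $M^n=(M_0,\ldots,M_n)$ in linear time to KL divergence $\widetilde{\mathcal O}(n^{-1/2})$ and $\ell_1$ distance $\widetilde{\mathcal O}(n^{-1/4})$, with probability $1-1/n$, and showed that these exponents are best possible. We find the exact order of the optimal error as a function of both $n$ and the failure probability $\delta$. Specifically, we:

1. Construct a linear-time estimator with KL divergence $\mathcal O(n^{-1/2})$ and $\ell_1$ distance $\mathcal O(n^{-1/4})$, free of logarithmic factors, whose failure probability is $\exp\big(-\sqrt n/(\log n\,(\log\log n)^2)\big)$ instead of $1/n$.

2. Bound both errors at every confidence level, and prove matching lower bounds for all estimators. In particular, the exponent in the failure probability above has the optimal order.

3. Deduce that $\ell_1$ error $\epsilon$ takes $\Theta\big(\epsilon^{-4}+\epsilon^{-2}\log\frac1\epsilon\log\frac1\delta\big)$ samples.

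4. Obtain the optimal high-probability excess log-loss of natural predictors.

Sections 2 and 3 give the background and results for estimation and prediction. Section 4 builds the estimator and reduces the theorems to a few lemmas, which are proved in the appendices.

## 2. Probability estimation

### 2.1. Background

Let $X^n$ be $n$ independent samples from an unknown distribution $p$ on a countable set. Write $N_x$ for the multiplicity of symbol $x$, $\Phi_\mu$ for the number of symbols of multiplicity $\mu$, and
$$M_\mu\overset{\rm def}=\sum_{x:N_x=\mu}p_x .$$
An estimator maps the sample to a distribution $\widehat M^n$ on $\{0,\ldots,n\}$. Its error is measured by $\|M^n-\widehat M^n\|_1$ or by $D(M^n\|\widehat M^n)=\sum_\mu M_\mu\log(M_\mu/\widehat M_\mu)$. All logarithms are natural.

The target $M^n$ depends on the whole sample. The usual way to boost confidence, by splitting the sample and aggregating the estimates, therefore does not apply: each part estimates a different vector.

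### 2.2. Previous results

Good (1953) proposed the estimate $G_\mu=(\mu+1)\Phi_{\mu+1}/n$. McAllester and Schapire (2000) bounded its deviations, and Drukh and Mansour (2004) sharpened the bounds and combined it with the empirical estimator. Acharya et al. (2013) smoothed the ratio $\Phi_{\mu+1}/\Phi_\mu$ and obtained the rates quoted above. For general $\delta$, their bounds on the individual errors carry a factor $\log^2(n/\delta)$.

Hao and Orlitsky (2019) replaced $\sqrt n$ in the KL bound by the number of distinct multiplicities, again up to logarithmic factors. Hao and Orlitsky (2020) proved a corresponding lower bound at confidence $9/10$. Nakul et al. (2025) studied $M^n$ for dependent samples. Yi and You (2026) found the minimax mean squared error for each single $M_\mu$, using a low-pass filtered Good-Turing estimator. None of these results gives the optimal dependence on $\delta$ for $M^n$.

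That dependence is known for estimating $p$ itself on $k$ symbols. There the $\ell_1$ deviation term is $\sqrt{\log(1/\delta)/n}$, and Mourtada (2025) showed that the KL deviation term is $\log k\,\log(1/\delta)/n$; see also van der Hoeven et al. (2025).

Our problem is also related to inequalities that bound empirical Bayes regret by Hellinger distance (Jiang and Zhang, 2009). For Gaussian mixtures with subgaussian priors at Hellinger distance $\epsilon$, Chen and Wu (2026) proved the upper bound $\mathcal O\big(\epsilon^2\log\frac1\epsilon(\log\log\frac1\epsilon)^2\big)$. A factor of the same form appears below, in both the upper and the lower bound.

### 2.3. New results

For $\delta\in[e^{-n},1/2]$, let
$$L\overset{\rm def}=\log\frac1\delta,\qquad \Lambda\overset{\rm def}=3+\log\frac nL,$$
and define
$$\epsilon_1\overset{\rm def}=\frac1{n^{1/4}}+\sqrt{\frac{L\Lambda}{n}},\qquad 
\epsilon_{\rm KL}\overset{\rm def}=\frac1{n^{1/2}}+\frac Ln\left(\log n+\Lambda\log^2\Lambda\right).$$
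The constants $c,C,n_0$, and those implicit in $\mathcal O,\Theta,\lesssim,\asymp$, are positive and absolute.

**Theorem 1** *For every $n\ge2$ and $\delta\in[e^{-n},1/2]$ there is a label-invariant linear-time estimator $F^n$ such that for every distribution $p$, with probability at least $1-\delta$,*
$$D(M^n\|F^n)\le C\epsilon_{\rm KL}\quad\text{and}\quad\|M^n-F^n\|_1\le C\epsilon_1 .$$
*The estimator is the same for all $\delta\ge e^{-\sqrt n}$.*

Every term is necessary, even for estimators that know $\delta$, use the labels, or are randomized.

**Theorem 2** *For every $n\ge n_0$, $\delta\in[e^{-n},1/2]$, and estimator $\widehat M^n$, there are distributions $p$ and $p'$ on the nonnegative integers such that*
$$\Pr\nolimits_p\left(D(M^n\|\widehat M^n)\ge c\,\epsilon_{\rm KL}\right)>\delta\quad\text{and}\quad\Pr\nolimits_{p'}\left(\|M^n-\widehat M^n\|_1\ge c\,\epsilon_1\right)>\delta .$$

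Solving these bounds for $L$ and for $n$ gives the following.

**Corollary 3**

*(a) KL divergence $\mathcal O(n^{-1/2})$ can be guaranteed with probability $1-\delta$ if and only if*
$$\log\frac1\delta=\mathcal O\left(\frac{\sqrt n}{\log n\,(\log\log n)^2}\right).$$
*For $\ell_1$ distance $\mathcal O(n^{-1/4})$, the necessary and sufficient condition is $\log\frac1\delta=\mathcal O(\sqrt n/\log n)$.*

*(b) For $\epsilon\le c$ and $\delta\le1/2$, the sample size beyond which $\ell_1$ error $\epsilon$ can be guaranteed with probability $1-\delta$ is*
$$\Theta\left(\frac1{\epsilon^4}+\frac{\log(1/\epsilon)\log(1/\delta)}{\epsilon^2}\right).$$

We have not optimized the constants, and we leave open whether knowledge of $\delta$ is needed when $\delta<e^{-\sqrt n}$.

## 3. Prediction

### 3.1. Background

Given $X^n$, a predictor $q$ assigns a probability to each observed symbol and to the outcome "new". Let $\tilde p$ be the true distribution of the next sample over these outcomes. A predictor is *natural* if it gives equal probabilities to observed symbols of equal multiplicity. Its *excess log-loss* is $D(\tilde p\|q)-\min_{q'}D(\tilde p\|q')$, where $q'$ ranges over natural predictors that may depend on $p$.

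### 3.2. Previous results

Orlitsky and Suresh (2015) introduced the comparison with the best natural estimator and reduced it to estimating $M^n$, obtaining excess loss $\widetilde{\mathcal O}(n^{-1/2})$. Against a weaker oracle, which knows $p$ only up to relabeling, Han et al. (2025) achieved expected regret $n^{-2/3}$, up to factors logarithmic in $n$ and the alphabet size.

### 3.3. New results

The same reduction, recalled in Appendix C, gives the optimal guarantee at every confidence level.

**Corollary 4** *For $n\ge n_0$ and $\delta\in[e^{-n},1/2]$, the smallest excess log-loss that a natural predictor can guarantee for all $p$ with probability $1-\delta$ is $\Theta(\epsilon_{\rm KL})$. It is achieved in linear time.*

## 4. Analysis of probability estimation

Like Acharya et al. (2013), we first analyze a genie-aided estimator and then replace the genie by a smoothed ratio. Both steps now need exponential tail bounds of the exact order.

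For Theorem 1 we may assume that $n$ is large. For bounded $n$, the uniform distribution on $0$ and the observed multiplicities suffices. We may also assume that $p$ has finite support. Indeed, our estimate is positive at $0$ and at every observed multiplicity, so for a fixed sample both errors are continuous in $p$. The general case then follows by conditioning $p$ on its first $k$ symbols, letting $k\to\infty$, and applying Fatou's lemma.

### 4.1. Poisson sampling

Set
$$\Gamma=\max(L,\sqrt n),\qquad r=\left\lceil8\log\frac{en}{\Gamma}\right\rceil,\qquad T=L+n^{2/5},\qquad \rho_\mu=\frac{ne^{-r/4}}{(\mu+1)^{3/2}} .$$
Since $ne^{-r/4}\le\Gamma^2/n\le T$, we have
$$8\le r\asymp\Lambda\lesssim\log n,\qquad T\le2\Gamma,\qquad\sum_{\mu\ge0}\rho_\mu\lesssim T. \tag{1}$$

Let $\lambda_x=np_x$, $S_\mu=nM_\mu$, and $\pi_\lambda(\mu)=e^{-\lambda}\lambda^\mu/\mu!$. Under Poisson sampling the $N_x$ are independent with laws $\pi_{\lambda_x}$, and
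$$f(\mu)\overset{\rm def}=\sum_x\pi_{\lambda_x}(\mu)=\mathbb E[\Phi_\mu],\qquad \mathbb E[S_\mu]=(\mu+1)f(\mu+1).$$
Conditioning on $\sum_xN_x=n$, an event of probability at least $1/(e\sqrt n)$, recovers ordinary sampling. Put $L'=L+\log(30\sqrt n)\lesssim T$. An event of Poisson probability at most $e^{-L'}$ then has probability at most $\delta/10$ with exactly $n$ samples. Lemmas 5–8 are stated for exactly $n$ samples, and each of their proofs excludes at most two such events.

For nonnegative $\alpha,\beta$, let
$$z(\alpha,\beta)=(\sqrt\alpha-\sqrt\beta)^2,\qquad d(\alpha,\beta)=\alpha\log\frac\alpha\beta-\alpha+\beta .$$
Let $J_\mu=\{\lambda\ge0:z(\lambda,\mu)\le r\}$. Call a symbol $x$ *typical* if $\lambda_x\in J_{N_x}$, and an *outlier* otherwise. Let $S^\circ_\mu$ and $\Phi^\circ_\mu$ be the contributions of the typical symbols to $S_\mu$ and $\Phi_\mu$.

**Lemma 5 (Outliers)** *With probability at least $1-\delta/5$, $\ \sum_{x\text{ outlier}}z(\lambda_x,N_x)\lesssim T$.*

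Let $m_0$ be the least power of two that is at least $64r$, and $m_1$ the least power of two exceeding $n^{2/3}$. For $\mu\ge m_0$,
$$\mu\in J_\mu\subset[\mu/2,2\mu],\qquad J_\mu\text{ has length }4\sqrt{\mu r}. \tag{2}$$

### 4.2. Good-Turing for small multiplicities

Below $m_0$, Good-Turing only needs protection against underestimation. As in Mourtada (2025), we add a constant that grows with the desired confidence.

**Lemma 6 (Good-Turing estimator)** *Let $Q_\mu=nG_\mu+2\Gamma/r$. With probability at least $1-\delta/5$,*
$$\sum_{\mu<m_0}d(S_\mu,Q_\mu)\lesssim\sqrt n+T(\log n+r\log r),\qquad\sum_{\mu<m_0}|S_\mu-Q_\mu|\lesssim\sqrt{n(\sqrt n+rT)} .$$

### 4.3. A genie-aided estimator

For $\mu\ge m_0$, let
$$f^\circ(\mu)=\sum_{x:\lambda_x\in J_\mu}\pi_{\lambda_x}(\mu),\qquad\theta_\mu=\frac1{f^\circ(\mu)}\sum_{x:\lambda_x\in J_\mu}\lambda_x\pi_{\lambda_x}(\mu)\in J_\mu,$$
with $\theta_\mu=\mu$ if $f^\circ(\mu)=0$. If a genie revealed $\theta_\mu$, we could estimate $S^\circ_\mu$ by $\theta_\mu\Phi^\circ_\mu$. The normalized squared error of this estimate is
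$$W_\mu=\frac{(S^\circ_\mu-\theta_\mu\Phi^\circ_\mu)^2}{\mu\,\Phi^\circ_\mu},$$
taken to be $0$ when $\Phi^\circ_\mu=0$.

**Lemma 7 (Genie-aided estimator)** *With probability at least $1-\delta/5$, $\ \sum_{\mu=m_0}^nW_\mu\lesssim\sqrt n+rT$.*

### 4.4. Estimating the ratio of expected values

Apart from the effect of outliers, $\theta_\mu$ equals $(\mu+1)f(\mu+1)/f(\mu)$. Near multiplicity $m$, the sequence $f$ contains almost no frequencies above order $\sqrt{r/m}$. A low-pass filter therefore removes noise from $\Phi$ with negligible bias. Such filters were used by Zhang (1997) for Gaussian empirical Bayes and by Yi and You (2026) for a single $M_\mu$.

This is enough for $\ell_1$ distance. KL divergence is also sensitive to noise that leaks from multiplicities where $f$ is large into those where it is small. To prevent this, the filter must decay as fast as $f$ can grow, which costs a factor $\log r$ in bandwidth. We therefore use two filters. Both are built from products of the function $\operatorname{sinc}y=(\sin y)/y$, a device going back to Ingham (1934).

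Split $[m_0,m_1)$ into blocks $[m,2m)$, with $m$ a power of two. In a given block, put $a=8\sqrt{r/m}\le1$, and for $1\le k\le r$ let
$$c_k=\frac{ea}r\quad\text{(narrow filter)},\qquad c_k=\frac{ea}k\quad\text{(wide filter)}.$$
Let $\Omega=\min(1,a+\sum_kc_k)$. Thus $a\le\Omega\lesssim a$ for the narrow filter and $a\le\Omega\lesssim a\log r$ for the wide one. If $\Omega=1$, let $h(j)=\mathbb 1\{j=0\}$. Otherwise let $h(j)=V(j)B(j)\chi(j)$, where
$$V(y)=\frac{\cos\Omega y-\cos2\Omega y}{\pi\Omega y^2},\qquad B(y)=\prod_{k=1}^r\operatorname{sinc}(c_ky),\qquad\chi(y)=\min\left(1,\Big(2-\frac{a|y|}r\Big)_+\right).$$

Let $\hat f(\nu)=\sum_jh(j)\Phi_{\nu-j}$. For $\mu$ in the block, estimate $\theta_\mu$ by the point of $J_\mu$ nearest to $(\mu+1)\hat f(\mu+1)/\hat f(\mu)$, or by $\mu$ if $\hat f(\mu)\le0$. Call the result $\hat\theta^{(1)}_\mu$ for the narrow filter and $\hat\theta^{(2)}_\mu$ for the wide one.

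For vectors indexed by the observed multiplicities in $[m_0,m_1)$, define
$$\|v\|_{(1)}=\frac1{\sqrt n}\sum_\mu\Phi_\mu|v_\mu|,\qquad\|v\|_{(2)}=\frac1{\log r}\Big(\sum_\mu\frac{\Phi_\mu v_\mu^2}{\mu}\Big)^{1/2}.$$

**Lemma 8 (Ratio estimators)** *With probability at least $1-\delta/5$, $\ \|\hat\theta^{(i)}-\theta\|_{(i)}^2\lesssim rT$ for $i=1,2$.*

### 4.5. Proposed estimator

We merge the two estimates by letting $\hat\theta$ minimize
$$\|v-\hat\theta^{(1)}\|_{(1)}^2+\|v-\hat\theta^{(2)}\|_{(2)}^2. \tag{3}$$
By the first-order conditions, $\hat\theta_\mu$ is the point of $[\hat\theta^{(2)}_\mu-\zeta\mu,\ \hat\theta^{(2)}_\mu+\zeta\mu]$ nearest to $\hat\theta^{(1)}_\mu$, where $\zeta\ge0$ is the unique root of
$$\zeta=\frac{\log^2r}n\sum_\mu\Phi_\mu\left(|\hat\theta^{(1)}_\mu-\hat\theta^{(2)}_\mu|-\zeta\mu\right)_+ .$$
In particular, $\hat\theta_\mu$ lies between the two estimates and so belongs to $J_\mu$. For $\mu\ge m_1$, let $\hat\theta_\mu=\mu$. The estimator is $F_\mu=Q_\mu/\sum_\nu Q_\nu$, where
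$$Q_\mu=\begin{cases}0&\text{if }\mu\ge1\text{ and }\Phi_\mu=0,\\ nG_\mu+2\Gamma/r&\text{otherwise, if }\mu<m_0,\\ \Phi_\mu\hat\theta_\mu&\text{otherwise.}\end{cases}$$

It depends on $\delta$ only through $\Gamma$, which equals $\sqrt n$ for all $\delta\ge e^{-\sqrt n}$. At most $\sqrt{2n}$ positive multiplicities are observed, each filter has length $\widetilde{\mathcal O}(n^{1/3})$, and $\zeta$ is found by sorting. After the linear-time computation of the $\Phi_\mu$, only $\widetilde{\mathcal O}(n^{5/6})$ operations on real numbers remain.

### 4.6. Proof of Theorem 1

Lemmas 5–8 hold together with probability at least $1-\delta$. By Lemma 8, the objective (3) is $\mathcal O(rT)$ at $v=\theta$, and hence at $v=\hat\theta$. The triangle inequality gives $\|\hat\theta-\theta\|_{(i)}^2\lesssim rT$ for both $i$.

At most $n^{1/3}$ symbols have multiplicity $\mu\ge m_1$, and for them $(\hat\theta_\mu-\theta_\mu)^2/\mu\le16r$ by (2). Using Cauchy–Schwarz and $\sum_\mu\mu\Phi_\mu=n$ for these symbols, we get
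$$\sum_{\mu\ge m_0}\Phi_\mu|\hat\theta_\mu-\theta_\mu|\lesssim\sqrt{nrT},\qquad\sum_{\mu\ge m_0}\frac{\Phi_\mu(\hat\theta_\mu-\theta_\mu)^2}\mu\lesssim Tr\log^2r. \tag{4}$$

An outlier $x$ of multiplicity $\mu\ge m_0$ satisfies $z(\lambda_x,\hat\theta_\mu)\le4z(\lambda_x,\mu)$ and $\lambda_x/\hat\theta_\mu\le n$. By the properties of $d$ listed in Fact 12,
$$d(S_\mu,Q_\mu)\lesssim W_\mu+\frac{\Phi_\mu(\hat\theta_\mu-\theta_\mu)^2}\mu+\log n\sum_{x\text{ outlier},\,N_x=\mu}z(\lambda_x,\mu).$$
Similarly,
$$|S_\mu-Q_\mu|\le\sqrt{\mu\Phi_\mu W_\mu}+\Phi_\mu|\hat\theta_\mu-\theta_\mu|+\sum_{x\text{ outlier},\,N_x=\mu}2\sqrt{z(\lambda_x,\mu)}\,\big(\sqrt{\lambda_x}+\sqrt{2\mu}\big).$$
Sum both inequalities over $\mu\ge m_0$. In the second, apply Cauchy–Schwarz with $\sum_x\lambda_x=\sum_xN_x=n$. Together with (4) and Lemmas 5–7, this yields
$$\sum_{\mu=0}^nd(S_\mu,Q_\mu)\lesssim\sqrt n+T(\log n+r\log^2r)\lesssim n\epsilon_{\rm KL},\qquad\|S-Q\|_1\lesssim\sqrt{n(\sqrt n+rT)}\lesssim n\epsilon_1 .$$
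Normalization preserves both bounds, because
$$nD(M^n\|F^n)=\sum_\mu d(S_\mu,Q_\mu)-d\Big(n,\sum_\mu Q_\mu\Big),\qquad n\|M^n-F^n\|_1\le2\|S-Q\|_1.\qquad\blacksquare$$

### 4.7. Lower bounds on estimation

Call an error *unavoidable* if every estimator incurs at least that error, with probability greater than $\delta$, for some distribution. Throughout, $n\ge n_0$.

The first lemma is a version of the lower bounds of Acharya et al. (2013) and Hao and Orlitsky (2020). We include a proof for completeness.

**Lemma 9** *For $\delta\le1/2$, $\ell_1$ distance $cn^{-1/4}$ and KL divergence $cn^{-1/2}$ are unavoidable.*

The second hides a frequent symbol at one of many small multiplicities, adapting an argument of Mourtada (2025) for estimating $p$.

**Lemma 10** *For $n^{2/5}\le L\le n$, KL divergence $cL\log n/n$ is unavoidable.*

The third is the main lower bound.

**Lemma 11** *There is an absolute $c_0>0$ such that for $n^{2/5}\le L\le c_0n$, $\ell_1$ distance $c\sqrt{L\Lambda/n}$ and KL divergence $cL\Lambda\log^2\Lambda/n$ are unavoidable.*

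Its proof perturbs $f$ by a faint, rapid oscillation. The difficulty of detecting the perturbation depends on its amplitude, whereas its effect on $f(\mu+1)/f(\mu)$ depends on its slope. For KL divergence we place the oscillation at the bottom of an exponential valley of $f$, where it can be faster by a factor $\log\Lambda$. The same phenomenon underlies the logarithmic Markov–Bernstein constant for the weight $e^{-|y|}$ (Nevai and Totik, 1986).

**Proof [Theorem 2]** If $L<n^{2/5}$, then $\epsilon_1\asymp n^{-1/4}$ and $\epsilon_{\rm KL}\asymp n^{-1/2}$, so Lemma 9 suffices. If $n^{2/5}\le L\le c_0n$, apply whichever of the three lemmas corresponds to the largest term of the rate. If $c_0n<L\le n$, use the result for $L=c_0n$. It gives a larger failure probability, and its rates differ only by constant factors. ■

## Appendix A. Useful facts

In this appendix and in B.1–B.4, probabilities and expectations refer to Poisson sampling.

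### A.1. Divergences and Poisson probabilities

**Fact 12** *For distributions $P,P'$ we have $D(P\|P')=\sum_id(P_i,P_i')$. Moreover,*
$$d(\alpha+\alpha',\beta+\beta')\le d(\alpha,\beta)+d(\alpha',\beta'),$$
$$z(\alpha,\beta)\le d(\alpha,\beta)\le\frac{(\alpha-\beta)^2}\beta,\qquad d(\alpha,\beta)\lesssim z(\alpha,\beta)\Big(1+\log_+\frac\alpha\beta\Big).$$

The first inequality is the log-sum inequality. By homogeneity, the others are standard bounds on $t\log t-t+1$.

**Claim 13** *For $\mu\ge1$, $\ \pi_\lambda(\mu)\le e\lambda\mu^{-3/2}e^{-z(\lambda,\mu)/2}$. For every $\mu\ge0$,*
$$\sum_{x:\lambda_x\notin J_\mu}\pi_{\lambda_x}(\mu)\,e^{z(\lambda_x,\mu)/4}\lesssim\rho_\mu. \tag{5}$$

**Proof** By Stirling's bound,
$$\pi_\lambda(k)=\pi_k(k)e^{-d(k,\lambda)}\le(k+1)^{-1/2}e^{-z(\lambda,k)}.$$
The first assertion follows from $\pi_\lambda(\mu)=\frac\lambda\mu\pi_\lambda(\mu-1)$ and $z(\lambda,\mu-1)\ge z(\lambda,\mu)/2-1$. Summing over $x$ gives (5) for $\mu\ge1$. If $\lambda\notin J_0$, then $z(\lambda,0)=\lambda>1$, so $\pi_\lambda(0)\le\lambda e^{-z(\lambda,0)/2}$ and the same summation applies. ■

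### A.2. Concentration inequalities

The next claim controls many linear statistics together, provided that they overlap little.

**Claim 14** *Let $\psi_1,\ldots,\psi_k$ be functions of $(x,\mu)$ with $\sum_i|\psi_i|\le C_0$ everywhere. Let*
$$Z_i=\sum_x\big(\psi_i(x,N_x)-\mathbb E\psi_i(x,N_x)\big),$$
*and let $A_i\in[1,n^2]$ be numbers with $A_i\ge\sum_x\mathbb E|\psi_i(x,N_x)|$. For large $n$ and any $t>0$, with probability at least $1-e^{-t}$,*
$$\sum_i\min\left(\frac{Z_i^2}{A_i},|Z_i|\right)\le k+8C_0(t+k\log n).$$

**Proof** Let $\mathcal U=\{0\}\cup\{\pm2^{-j}:0\le j\le\lceil\log_2n\rceil\}$, so that $|\mathcal U|\le n$. For $u\in\mathcal U^k$, put $\psi=\sum_iu_i\psi_i/(2C_0)$. Then $|\psi|\le1/2$, and Cauchy–Schwarz gives $\psi^2\le\sum_iu_i^2|\psi_i|/(4C_0)$. For each symbol, $\log\mathbb Ee^\psi\le\mathbb E\psi+\mathbb E\psi^2$. By independence, Markov's inequality, and a union bound, with probability at least $1-e^{-t}$ all $u\in\mathcal U^k$ satisfy
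$$\frac1{2C_0}\sum_iu_iZ_i\le\frac1{4C_0}\sum_iu_i^2A_i+t+k\log n .$$
Choose $u_i$ with the sign of $Z_i$ and the largest modulus not exceeding $|Z_i|/A_i$. Then $u_i^2A_i\le u_iZ_i$, so $\sum_iu_iZ_i\le4C_0(t+k\log n)$. The $i$th term in the claim is at most $2u_iZ_i$ if $u_i\ne0$, and at most $A_i/n^2\le1$ otherwise. ■

We also need to treat different multiplicities as if they were independent. The following inequality is in the spirit of Carlen et al. (2006), and its proof uses the entropy duality of Carlen and Cordero-Erausquin (2009).

**Claim 15** *For $m_0\le\mu\le n$, let $g_\mu$ be a positive function of the set $\{x:N_x=\mu\}$. Then $\mathbb E\prod_\mu g_\mu\le\prod_\mu(\mathbb Eg_\mu^9)^{1/9}$.*

**Proof** Suppose first that there is one symbol, whose multiplicity has law $P$. Note that $P_\mu\le1/2$ for $\mu\ge m_0$. Let $P'$ be the law with density proportional to $\prod_\mu g_\mu$ with respect to $P$. Let $D_\mu$ be the divergence of the Bernoulli law of mean $P_\mu'$ from that of mean $P_\mu$. By Fact 12,
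$$D_\mu\le d(P'_\mu,P_\mu)+2(P'_\mu-P_\mu)^2\le9\,d(P'_\mu,P_\mu),$$
so $\sum_\mu D_\mu\le9D(P'\|P)$. Since $g_\mu$ depends only on whether the multiplicity equals $\mu$, the Gibbs variational inequality gives $9\,\mathbb E_{P'}\log g_\mu\le\log\mathbb Eg_\mu^9+D_\mu$. Therefore
$$\log\mathbb E\prod_\mu g_\mu=\sum_\mu\mathbb E_{P'}\log g_\mu-D(P'\|P)\le\frac19\sum_\mu\log\mathbb Eg_\mu^9 .$$
With several symbols, apply this to one $N_x$ conditionally on the others. Each $g_\mu$ is replaced by $(\mathbb E_{N_x}g_\mu^9)^{1/9}$, a function of the set of remaining symbols of multiplicity $\mu$. The claim follows by induction. ■

## Appendix B. Proofs of results in Section 4

### B.1. Proof of Lemma 5

Let $O$ be the sum in the lemma. By independence, (5), and (1),
$$\mathbb Ee^{O/4}\le\prod_x\Big(1+\sum_{\mu:\lambda_x\notin J_\mu}\pi_{\lambda_x}(\mu)e^{z(\lambda_x,\mu)/4}\Big)\le e^{CT}.$$
Hence $O\le4(CT+L')\lesssim T$, except with probability $e^{-L'}$. ■

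### B.2. Proof of Lemma 6

All sums here are over $\mu<m_0<128r$. Since $\lambda\le2\mu+2z(\lambda,\mu)$, we have $\lambda\lesssim r$ for $\lambda\in J_\mu$ and $\lambda\lesssim z(\lambda,\mu)$ for $\lambda\notin J_\mu$. By (5), and on the event of B.1,
$$\sum_\mu\mathbb E[S_\mu-S^\circ_\mu]\lesssim T,\qquad\sum_\mu(S_\mu-S^\circ_\mu)\lesssim T. \tag{6}$$

Apply Claim 14 with $t=L'$ to the $2m_0$ functions
$$(x,\nu)\mapsto\frac{\lambda_x}r\,\mathbb 1\{\nu=\mu,\ \lambda_x\in J_\mu\},\qquad(x,\nu)\mapsto\mathbb 1\{\nu=\mu+1\}.$$
The corresponding statistics are $S^\circ_\mu/r$ and $\Phi_{\mu+1}$, and we take each $A_i$ to be one plus the mean of the statistic. For $\alpha,\beta\ge0$, considering the cases $\beta\ge1$ and $\beta<1$ shows that
$$z(\alpha,\beta)\lesssim1+\min\left(\frac{(\alpha-\beta)^2}{1+\beta},|\alpha-\beta|\right).$$
Consequently $\sum_\mu z(S_\mu^\circ,\mathbb ES_\mu^\circ)$ and $\sum_\mu z(nG_\mu,\mathbb E[nG_\mu])$ are both $\mathcal O(rT)$. Since $\mathbb E[nG_\mu]=\mathbb ES_\mu$, (6) gives
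$$H\overset{\rm def}=\sum_\mu z(S^\circ_\mu,nG_\mu)\lesssim rT .$$

Let $\tau=\Gamma/r\ge1$, so that $m_0\tau\lesssim\Gamma$. By Fact 12,
$$d(S_\mu,Q_\mu)\le d(S^\circ_\mu,nG_\mu+\tau)+d(S_\mu-S^\circ_\mu,\tau).$$
The last term is at most $(S_\mu-S_\mu^\circ)\log n+\tau$. For the first there are two cases.

- If $S_\mu^\circ\le nG_\mu+\tau$, it is $\mathcal O(z(S^\circ_\mu,nG_\mu)+\tau)$.
- Otherwise $z(S_\mu^\circ,nG_\mu+\tau)\le z(S^\circ_\mu,nG_\mu)$. Also $S^\circ_\mu\le2nG_\mu+2H$ and $T\le2\Gamma$, so $S^\circ_\mu/(nG_\mu+\tau)\lesssim r^2$. The term is then $\mathcal O(z(S^\circ_\mu,nG_\mu)\log r)$.

Summing gives $\mathcal O(\Gamma+T\log n+Tr\log r)$, which proves the first bound because $\Gamma\le\sqrt n+T$.

With exactly $n$ samples, $\sum_\mu nG_\mu\le n$. Cauchy–Schwarz and (6) give $\sum_\mu|S_\mu-Q_\mu|\lesssim\sqrt{nH}+T+\Gamma$. Since $T+\Gamma\le3\sqrt{n\Gamma}$, the second bound follows. ■

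### B.3. Proof of Lemma 7

For a fixed $\mu\ge m_0$ and $x$ with $\lambda_x\in J_\mu$, let $\xi_x=(\lambda_x-\theta_\mu)/\sqrt\mu$. By (2), $|\xi_x|\le b\overset{\rm def}=4\sqrt r$. With sums over these $x$, define
$$Y_\mu=\sum_x\xi_x\mathbb 1\{N_x=\mu\},\qquad v_\mu=\sum_x\xi_x^2\pi_{\lambda_x}(\mu),\qquad\sigma_\mu=\frac{v_\mu}{\max(1,f^\circ(\mu))}\le b^2 .$$
Then $\mathbb EY_\mu=0$, $\mathbb EY_\mu^2\le v_\mu$, and $W_\mu=Y_\mu^2/\Phi^\circ_\mu$.

**Step 1: $\sum_\mu\sigma_\mu\lesssim\sqrt n+rT$.** Since $\theta_\mu$ is a weighted mean, replacing it by any other number can only increase $v_\mu$. Replacing it by $\mu$ and using (2),
$$\sum_{\mu>\sqrt n}\sigma_\mu\le\sum_{x:\lambda_x\ge\sqrt n/2}\frac{2\,\mathbb E(N_x-\lambda_x)^2}{\lambda_x}\le4\sqrt n .$$
The multiplicities with $f^\circ(\mu)<\rho_\mu$ contribute at most $b^2\sum_\mu\rho_\mu\lesssim rT$.

It remains to consider $\mu\le\sqrt n$ with $f^\circ(\mu)\ge\rho_\mu$. Let $s_j=\sum_x\lambda_x^j\pi_{\lambda_x}(\mu)$, summed over all symbols. For $j=0,1,2$ we have $\lambda^j\lesssim\mu^je^{z(\lambda,\mu)/4}$, so (2) and (5) give $s_j\asymp\mu^jf^\circ(\mu)$.

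The sequence $\vartheta_\nu=(\nu+1)f(\nu+1)/f(\nu)$ is nondecreasing in $\nu$ by Cauchy–Schwarz. Moreover $\vartheta_\mu=s_1/s_0$ and $\vartheta_{\mu+1}=s_2/s_1\lesssim\sqrt n$. Replacing $\theta_\mu$ by $\vartheta_\mu$,
$$\sigma_\mu\le\frac{s_2-s_1^2/s_0}{\mu f^\circ(\mu)}=\frac{s_1(\vartheta_{\mu+1}-\vartheta_\mu)}{\mu f^\circ(\mu)}\lesssim\vartheta_{\mu+1}-\vartheta_\mu .$$
By monotonicity, these increments sum to $\mathcal O(\sqrt n)$.

**Step 2: $\mathbb Ee^{tW_\mu}\le1+C\sigma_\mu/b^2$ for $t=1/(20b^2)$.** Drop the index $\mu$. Write $W=W'+W''$, where $W'=W\mathbb 1\{\Phi^\circ\ge f^\circ/2\}$. Then $e^{tW}-1=(e^{tW'}-1)+(e^{tW''}-1)$.

Let $A=\max(1,f^\circ/2)$. We have $W'\le\min(Y^2/A,b|Y|)$, so $\mathbb EW'\le v/A\le2\sigma$. Also, $\mathbb Ee^{uY}\le e^{u^2v}$ for $|u|\le1/b$. Given $w\ge b^2$, put
$$y=\max(\sqrt{wA},\,w/b),\qquad u=\frac w{4b^2y}.$$
Then $u\le1/b$ and $u^2v\le w\sigma/(8b^4)\le w/(8b^2)$. Markov's inequality for $\cosh(uY)-1$ gives
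$$\Pr(W'>w)\le\Pr(|Y|>y)\le\frac{e^{u^2v}-1}{\cosh(w/(4b^2))-1}\lesssim\frac\sigma{b^2}\,e^{-w/(10b^2)} .$$
In $\mathbb Ee^{tW'}-1=\int_0^\infty te^{tw}\Pr(W'>w)\,dw$, use the bound on $\mathbb EW'$ for $w<b^2$ and the tail bound for $w\ge b^2$. The integral is $\mathcal O(\sigma/b^2)$.

For $W''$, Cauchy–Schwarz gives $W\le\sum_x\xi_x^2\mathbb 1\{N_x=\mu\}$, so $W''\le b^2f^\circ/2$. By the Chernoff bound, $\Pr(\Phi^\circ<f^\circ/2)\le e^{-f^\circ/8}$, and conditioning on $N_x=\mu$ can only lower this probability. Hence $\mathbb EW''\le ve^{-f^\circ/8}$, and
$$\mathbb Ee^{tW''}-1\le te^{f^\circ/40}\,\mathbb EW''\le tve^{-f^\circ/10}\lesssim\sigma/b^2 .$$

**Step 3: combining the multiplicities.** By Claim 15 and Step 2,
$$\mathbb E\exp\Big(\frac t9\sum_\mu W_\mu\Big)\le\exp\Big(\frac C{b^2}\sum_\mu\sigma_\mu\Big).$$
Except with probability $e^{-L'}$, we therefore have $\sum_\mu W_\mu\lesssim\sum_\mu\sigma_\mu+b^2L'\lesssim\sqrt n+rT$. ■

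### B.4. Proof of Lemma 8

For a sequence $g$, write $\nabla g(j)=g(j+1)-g(j)$. In block $m$, let $R=2r/a+1=\sqrt{rm}/4+1\le m/4$. Both $h$ and $\nabla h$ vanish outside $[-R,R]$, so the block uses only multiplicities in $[3m/4,3m]$. We first collect the deterministic properties of the filters.

**Claim 16** *Let $m\le\mu<2m$.*

*(a) For both filters, $|h(j)|+|\nabla h(j)|/\Omega\lesssim\Omega/(1+\Omega^2j^2)$. For the wide filter, this holds with an additional factor $e^{-a|j|/2}$ on the right.*

*(b) For both filters, the bias $\beta=h*f-f$ satisfies $|\beta(\mu)|+|\nabla\beta(\mu)|/\Omega\lesssim\rho_m$.*

*(c) For $|j|\le R$, $\ f(\mu+j)\le e^{a|j|/2}f(\mu)+C\rho_m$.*

**Proof** Parts (a) and (b) are immediate when $\Omega=1$, so assume for them that $\Omega<1$.

(a) We have $|V(y)|+|V'(y)|/\Omega\lesssim\Omega/(1+\Omega^2y^2)$. The functions $B$ and $\chi$ are bounded by $1$ and are $\Omega$-Lipschitz. This proves the first bound.

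For the wide filter, every factor of $B$ with $k\le a|y|$ has modulus at most $1/e$. By the product rule,
$$|B(y)|+|B'(y)|/\Omega\lesssim e^{-\min(r,\,a|y|)}.$$
On the support of $\chi$, the minimum is at least $a|y|/2$.

(b) By Claim 13, the symbols with $\lambda_x<m/4$ contribute $\mathcal O(ne^{-m/16})$ to $f$ on $[3m/4,3m]$. This is $\mathcal O(\Omega\rho_m)$, because $m\ge64r$ and $\Omega\ge m^{-1/2}$. As $\|h\|_1\lesssim1$, these symbols may be discarded.

Let $f^\sharp$ be the contribution of the remaining symbols, of which there are at most $4n/m$. The Fourier transform of $\pi_\lambda$ has modulus $e^{-\lambda(1-\cos t)}$. That of $f^\sharp$ therefore has modulus at most $(4n/m)e^{-mt^2/20}$ on $[-\pi,\pi]$. In particular, $\|f^\sharp\|_\infty\lesssim nm^{-3/2}$.

Let $\bar h(j)=V(j)B(j)$. For either filter and $|y|\ge r/a$, all $r$ factors of $B$ have modulus at most $1/e$. Since $\chi=1$ elsewhere,
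$$\|\bar h-h\|_1+\|\nabla(\bar h-h)\|_1/\Omega\lesssim e^{-r}.$$
Thus replacing $h$ by $\bar h$ costs $\mathcal O(\rho_m)$.

The function $V$ is the de la Vallée Poussin kernel. Its Fourier transform is the trapezoid equal to $1$ on $[-\Omega,\Omega]$ and $0$ outside $[-2\Omega,2\Omega]$. The function $B$ is the characteristic function of a random variable bounded by $\sum_kc_k=\Omega-a$. Hence the transform of $VB$ takes values in $[0,1]$, equals $1$ on $[-a,a]$, and vanishes outside $[-3\Omega,3\Omega]\subset(-\pi,\pi)$. By the last property it is also the transform of the sequence $\bar h$. Fourier inversion now bounds the remaining bias by a constant times
$$\frac nm\int_a^\infty\Big(1+\frac t\Omega\Big)e^{-mt^2/20}\,dt\lesssim\frac{n\,e^{-ma^2/20}}{am^2}\lesssim\rho_m .$$

(c) For all integers $j$, $\pi_\lambda(\mu+j)\le(\lambda/\mu)^j\pi_\lambda(\mu)$. If $\lambda\in J_\mu$, then $|\log(\lambda/\mu)|\le4\sqrt{r/m}=a/2$, which gives the first term. If $\lambda\notin J_\mu$, then
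$$z(\lambda,\mu+j)\ge(\sqrt r-R/\sqrt m)^2\ge r\left(1-\tfrac14-\tfrac1{64}\right)^2\ge r/2 .$$
By Claim 13, these symbols contribute $\mathcal O(\rho_m)$. ■

**Proof [Lemma 8]** Fix one of the two filters, and let $\tilde\theta$ be the resulting estimate.

*A pointwise bound.* Let $\varepsilon=\hat f-f$. For $\lambda\notin J_\mu$ we have $|\lambda-\theta_\mu|\lesssim\sqrt\mu\,e^{z(\lambda,\mu)/4}$. By (5),
$$(\mu+1)f(\mu+1)-\theta_\mu f(\mu)=\sum_{x:\lambda_x\notin J_\mu}\pi_{\lambda_x}(\mu)(\lambda_x-\theta_\mu)=\mathcal O(\sqrt m\,\rho_m).$$
Consequently,
$$(\mu+1)\hat f(\mu+1)-\theta_\mu\hat f(\mu)=(\mu+1)\nabla\varepsilon(\mu)+(\mu+1-\theta_\mu)\varepsilon(\mu)+\mathcal O(\sqrt m\,\rho_m).$$
By (2), both $|\mu+1-\theta_\mu|$ and $|\tilde\theta_\mu-\theta_\mu|$ are $\mathcal O(\sqrt{mr})=\mathcal O(m\Omega)$. We deduce that
$$f(\mu)\,|\tilde\theta_\mu-\theta_\mu|\lesssim m\Omega\left(|\varepsilon(\mu)|+\frac{|\nabla\varepsilon(\mu)|}\Omega+\rho_m\right). \tag{7}$$
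Indeed, if $|\varepsilon(\mu)|\le f(\mu)/2$, divide the preceding display by $\hat f(\mu)\ge f(\mu)/2$ and note that projection onto $J_\mu$ cannot increase the error. Otherwise use $f(\mu)\le2|\varepsilon(\mu)|$.

*Cells.* Divide each block into intervals, called cells, whose length $w$ is the largest power of two not exceeding $1/\Omega$. The quantities $m,\Omega,w,h$ will always refer to the block containing the cell at hand. The total number $k$ of cells is $\mathcal O(\sum_mm\Omega)=\widetilde{\mathcal O}(n^{1/3})$, so $k\log n\lesssim T$.

Choose a point $\mu_I$ in each cell $I$, and define
$$\psi_{I,0}(\nu)=\mathbb 1\{\nu\in I\},\qquad\psi_{I,1}(\nu)=w\,h(\mu_I-\nu),\qquad\psi_{I,2}(\nu)=\frac w\Omega\,\nabla h(\mu_I-\nu).$$
By Claim 16(a), each is $\mathcal O\big(1/(1+\Omega^2(\mu_I-\nu)^2)\big)$, and each vanishes outside $[3m/4,3m]$. Since $w\asymp1/\Omega$, it follows that $\sum_{I,i}|\psi_{I,i}|\lesssim1$.

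Let $Z_{I,i}=\sum_\nu\psi_{I,i}(\nu)(\Phi_\nu-f(\nu))$, and put
$$e_I=1+w\rho_m,\qquad A_I=e_I+\sum_{i,\nu}|\psi_{I,i}(\nu)|f(\nu),\qquad X_I=e_I+\sum_i|Z_{I,i}| .$$
Then $1\le A_I\lesssim n$, and $\sum_Ie_I\lesssim T$ by (1). Apply Claim 14 with $t=L'+k\log n$, and take a union bound over the at most $n^k$ choices of the points. Except with probability $e^{-L'}$, every choice satisfies
$$\sum_I\min\left(\frac{X_I^2}{A_I},X_I\right)\lesssim T. \tag{8}$$

We may therefore let $\mu_I$ maximize $|\tilde\theta_\mu-\theta_\mu|$ over $I$. Call the maximum $\Delta_I$, and let $g_I=wf(\mu_I)$. By (7) and Claim 16(b), $g_I\Delta_I\lesssim m\Omega X_I$. Since also $\Delta_I\lesssim m\Omega$,
$$(g_I+X_I)\,\Delta_I\lesssim m\Omega X_I. \tag{9}$$
Let $\Phi(I)=\sum_{\nu\in I}\Phi_\nu$. By the definitions and Claim 16(c), respectively,
$$\Phi(I)\le A_I+X_I,\qquad\Phi(I)\lesssim g_I+X_I. \tag{10}$$

*Bad cells.* Call $I$ bad if $X_I>A_I/2$, and good otherwise. By (8) and (10), the bad cells contain $\mathcal O(T)$ symbols in total. They contribute $\mathcal O(rT)$ to $\sum_\mu\Phi_\mu(\tilde\theta_\mu-\theta_\mu)^2/\mu$. With exactly $n$ samples, Cauchy–Schwarz shows that they contribute $\mathcal O(\sqrt{nrT})$ to $\sum_\mu\Phi_\mu|\tilde\theta_\mu-\theta_\mu|$. Both amounts are within the bounds of the lemma.

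*Good cells, narrow filter.* In a good cell $e_I\le A_I/2$, so
$$\sum_{I\text{ good}}mA_I\lesssim\sum_\nu\nu f(\nu)=n.$$
For this filter $m\Omega\lesssim\sqrt{mr}$. By (8)–(10),
$$\sum_{I\text{ good}}\Phi(I)\Delta_I\lesssim\sum_{I\text{ good}}\sqrt{mr}\,X_I\le\Big(r\sum_{I\text{ good}}mA_I\Big)^{1/2}\Big(\sum_{I\text{ good}}\frac{X_I^2}{A_I}\Big)^{1/2}\lesssim\sqrt{nrT}.$$

*Good cells, wide filter.* The decay in Claim 16(a) cancels the growth in Claim 16(c), so $A_I\lesssim g_I+e_I\le g_I+X_I$. By (9), $\Delta_I\lesssim m\Omega X_I/A_I$. Since $\Phi(I)\le2A_I$ and $m\Omega^2\lesssim r\log^2r$,
$$\sum_{I\text{ good}}\frac{\Phi(I)\Delta_I^2}m\lesssim\sum_{I\text{ good}}m\Omega^2\,\frac{X_I^2}{A_I}\lesssim Tr\log^2r.\qquad\blacksquare$$

### B.5. Proof of Lemma 9

We first describe a way to generate a random distribution together with exactly $n$ samples from it. It is used again in B.7.

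Fix a prior $P$ on $(0,\infty)$ and an integer $K$. For $1\le x\le K$, independently draw $\lambda_x\sim P$ and $N_x\sim\mathrm{Poi}(\lambda_x)$, and condition on $\sum_{x\ge1}N_x\le n$. Let $N_0=n-\sum_{x\ge1}N_x$, and draw $\lambda_0$ from the Gamma law with shape $N_0+1$ and rate $1$. Put
$$\lambda_{\rm tot}=\sum_{x=0}^K\lambda_x,\qquad p_x=\frac{\lambda_x}{\lambda_{\rm tot}}.$$
The sample consists of $N_x$ copies of each symbol $x$, in uniformly random order.

**Claim 17** *Given $p$, the sample is i.i.d. from $p$. Given the sample, the $\lambda_x$ are independent, and for $x\ge1$ the law of $\lambda_x$ is proportional to $\pi_\lambda(N_x)P(d\lambda)$. Moreover, $\tilde S_\mu=\sum_{x:N_x=\mu}\lambda_x$ satisfies*
$$\|nM^n-\tilde S\|_1=|\lambda_{\rm tot}-n|,\qquad\big\|\sqrt{nM^n}-\sqrt{\tilde S}\big\|_2\le\frac{|\lambda_{\rm tot}-n|}{\sqrt n}.$$

**Proof** The conditional density of $\lambda_0$ is $\pi_{\lambda_0}(N_0)$. The joint law is therefore proportional to
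$$\mathbb 1\Big\{\sum_{x=0}^KN_x=n\Big\}\prod_{x=0}^K\pi_{\lambda_x}(N_x)\;d\lambda_0\prod_{x=1}^KP(d\lambda_x),$$
and both conditional laws can be read off from this expression. The remaining assertions follow from $M^n=\tilde S/\lambda_{\rm tot}$. ■

If an estimator fails with probability greater than $\delta$ in this model, it does so for some fixed $p$.

**Proof [Lemma 9]** Let $P$ be exponential with mean $m=\sqrt n$, and let $K=\lfloor m/100\rfloor$. Before conditioning, the $N_x$ are geometric with mean $m$, and $\sum_{x\ge1}(\lambda_x-N_x)$ has mean $0$ and variance $Km\le n$. By Chebyshev's inequality, with probability $1-o(1)$ we have $\sum_{x\ge1}N_x<n/2$ and $|\lambda_{\rm tot}-n|\le n^{0.6}$. In particular, the conditioning changes probabilities by $o(1)$.

Call $x\ge1$ isolated if $N_x\ge m$ and no other symbol among $1,\ldots,K$ has the same multiplicity. We have $\Pr(N_x\ge m)\ge1/3$ for large $n$, and $\Pr(N_x=\mu)\le1/m$ for all $\mu$. The expected number of isolated symbols is thus at least $0.3K$. Changing one multiplicity changes this number by $\mathcal O(1)$, so by the Efron–Stein inequality it is at least $K/4$ with probability $1-o(1)$.

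Condition on such a sample and on the estimate. For an isolated $x$, we have $\tilde S_{N_x}=\lambda_x$, which is Gamma with shape $N_x+1$ and rate $1+1/m$. Its density is at most $2/\sqrt m$. Hence, independently over the isolated symbols, $|\lambda_x-n\widehat M_{N_x}|>\sqrt m/8$ with probability at least $1/2$. With probability $1-o(1)$ this happens for at least $K/10$ of them. By Claim 17, with overall probability $1-o(1)$, uniformly over estimators,
$$n\|M^n-\widehat M^n\|_1\ge K\sqrt m/80-n^{0.6}\gtrsim n^{3/4}.$$
Pinsker's inequality gives the KL bound. ■

### B.6. Proof of Lemma 10

Let $k=\lfloor n^{1/10}\rfloor$. Put $\nu_i=i$ for $1\le i\le k$, and $\nu_0=n-k(k+1)/2$. For $1\le j\le k$, obtain $p^{(j)}$ from the distribution $(\nu_i/n)_i$ by moving mass $L/(8n)$ from symbol $0$ to symbol $j$.

Let $\mathcal E$ be the event that $N_i=\nu_i$ for all $i$. A multinomial probability is at least the corresponding product of Poisson probabilities. Thus, under each $p^{(j)}$ and for large $n$,
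$$\Pr(\mathcal E)\ge e^{-d(j,\,j+L/8)-d(\nu_0,\,\nu_0-L/8)}\prod_{i=0}^k\pi_{\nu_i}(\nu_i)\ge e^{-L/4}(e\sqrt n)^{-k-1}>2\delta .$$
Given $\mathcal E$, the law of the estimate does not depend on $j$. Fix an estimate and let $q=\sum_{i=1}^k\widehat M_i$.

- Suppose that $q\ge\sqrt k\,L/n$. Since $\sum_{i=1}^kM_i\le L/n$, Fact 12 shows that the divergence is at least $z(L/n,q)\gtrsim\sqrt k\,L/n$ for every $j$.
- Otherwise, at least half of the indices $j$ have $\widehat M_j\le2L/(n\sqrt k)$. Under $p^{(j)}$ we have $M_j\ge L/(8n)$, so for these $j$ the divergence is at least $d(M_j,\widehat M_j)\gtrsim L\log k/n$.

In both cases the divergence is at least $cL\log n/n$ for half of the indices. Averaging over $j$, some $p^{(j)}$ has this error with probability greater than $\delta$. ■

### B.7. Proof of Lemma 11

Let
$$\kappa=\left\lfloor\frac1{100}\log\frac nL\right\rfloor,\qquad m=\kappa^3,\qquad K=\left\lfloor\frac n{400m}\right\rfloor .$$
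By taking $c_0$ small, we can make $\kappa$ larger than any given absolute constant. Then $\kappa\asymp\Lambda$, $m\le\log^3n$, and $L/n\le e^{-100\kappa}$.

We use Le Cam's two-point method. Because the target is random, we compare its two posterior laws given the same sample.

**Claim 18** *Let the prior $P_0$ be either Gamma with shape $m$ and rate $1$, or supported on $[m/2,2m]$. Let $\lambda\sim P_0$ and $N\sim\mathrm{Poi}(\lambda)$. For a function $\varphi$ with $|\varphi|\le1/2$, define*
$$u(\mu)=\mathbb E[\varphi(\lambda)\mid N=\mu],\qquad\Delta_j=\mathbb E\left[|\nabla u(N)|^j\,\mathbb 1\{N<n/2\}\right].$$
*If $K\,\mathbb E[u(N)^2]\le L/8$, then the error $c\Delta_1-C\sqrt{L/n}$ is unavoidable in $\ell_1$ distance, and the error $c\sqrt{\Delta_2}-C\sqrt{L/n}$ is unavoidable in the square root of the KL divergence.*

**Proof** Let $P_1$ be proportional to $(1+\varphi)P_0$. For $i=0,1$, let $f_i$ be the law of $N$ under the prior $P_i$, and let $\vartheta_i(\mu)=(\mu+1)f_i(\mu+1)/f_i(\mu)$ be the posterior mean of $\lambda$. Then
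$$f_1=\frac{(1+u)f_0}{1+\mathbb Eu(N)},\qquad\frac{\vartheta_1(\mu)}{\vartheta_0(\mu)}=\frac{1+u(\mu+1)}{1+u(\mu)}\in[1/3,3].$$
For both types of prior, $m/2\le\vartheta_0(\mu)\le2m+\mu$. Put $t_i(\mu)=Kf_0(\mu)\vartheta_i(\mu)$. With all norms in this proof taken over $\mu<n/2$,
$$\|t_0-t_1\|_1\gtrsim n\Delta_1,\qquad\|\sqrt{t_0}-\sqrt{t_1}\|_2^2\gtrsim n\Delta_2. \tag{11}$$

*The target is near $t_i$.* Let $\mathbb H_i$ be the law under which $N_1,\ldots,N_K$ are i.i.d. from $f_0$, and each $\lambda_x$ is then drawn from its $P_i$-posterior. When $\sum_{x\ge1}N_x\le n$, add symbol $0$ as in B.5. We show that with $\mathbb H_i$-probability at least $15/16$,
$$\sum_{x\ge1}N_x<n/2\quad\text{and}\quad\|\sqrt{nM^n}-\sqrt{t_i}\|_2\le C\sqrt L. \tag{12}$$
The first condition fails with probability at most $1/100$, by Markov's inequality.

Under $\mathbb H_i$, each pair $(\lambda_x,N_x)$ with $x\ge1$ has density at most $3$ with respect to the law of $(\lambda,N)$. Hence $\lambda_x-N_x$ has second moment at most $6m$. Its mean is $0$ for $i=0$. For $i=1$ its mean is $\mathbb E[\vartheta_1(N)-N]$. Since $\mathbb E[(1+u(N))(\vartheta_1(N)-N)]=0$, Cauchy–Schwarz bounds the modulus of this mean by $(6m\,\mathbb E[u(N)^2])^{1/2}$.

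Thus $\sum_{x\ge1}(\lambda_x-N_x)$ has mean $\mathcal O(\sqrt{nL})$ and variance $\mathcal O(n)$, while $\lambda_0-N_0$ has second moment $\mathcal O(n)$. Outside a further event of probability $1/100$, we have $|\lambda_{\rm tot}-n|\lesssim\sqrt{nL}$.

Next, $S'_\mu=\sum_{x\ge1}\lambda_x\mathbb 1\{N_x=\mu\}$ has $\mathbb H_i$-mean $t_i(\mu)$ and variance at most $t_i(\mu)\vartheta_i(\mu+1)$. Therefore
$$\mathbb E_{\mathbb H_i}\,z(S'_\mu,t_i(\mu))\le\min\big(\vartheta_i(\mu+1),\,2t_i(\mu)\big).$$
The terms with $\mu\le\log^4n$ sum to $\mathcal O(\log^8n)$. Since $\mathbb E[\lambda(3/2)^N]=\mathbb E[\lambda e^{\lambda/2}]\le2me^m$, the other terms sum to at most $12Kme^m(2/3)^{\log^4n}=o(1)$. As $L\ge n^{2/5}$, it follows that $\sum_\mu z(S_\mu',t_i(\mu))\le L$ with probability $1-o(1)$. When $N_0>n/2$ we have $S'_\mu=\tilde S_\mu$ for $\mu<n/2$, so Claim 17 gives (12).

Because $\|t_i\|_1\le6mK\le n$, (12) also implies $\|nM^n-t_i\|_1\lesssim\sqrt{nL}$.

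*The two priors are hard to distinguish.* Call $(N_1,\ldots,N_K)$ regular if, for both $i$, the conditional $\mathbb H_i$-probability of (12) is at least $3/4$. By Markov's inequality, the regular vectors have $f_0^{\otimes K}$-probability at least $1/2$.

Let $\mathcal L=\sum_{x\ge1}\log(f_0(N_x)/f_1(N_x))$. For $|u|\le1/2$ we have $u-u^2\le\log(1+u)\le u$. Under $f_0^{\otimes K}$ this gives $\mathbb E\mathcal L\le K\,\mathbb E[u(N)^2]\le L/8$. The negative part of $\mathcal L$ has mean at most $\mathbb Ee^{-\mathcal L}=1$. Hence $\Pr(\mathcal L>L/2+4)\le1/4$, and
$$\sum_{\text{regular vectors}}\min\big(f_0^{\otimes K},f_1^{\otimes K}\big)\ge\tfrac14e^{-L/2-4}.$$

Now consider the two models of B.5 with priors $P_0$ and $P_1$. In model $i$, a regular vector has probability at least its $f_i^{\otimes K}$-probability. Given that vector, the target has the same law as under $\mathbb H_i$. The estimate is conditionally independent of the target, and its conditional law does not depend on $i$.

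Fix one of the two distances in (11). For any estimate, $n\widehat M^n$ is at least half of that distance away from $t_0$ or from $t_1$. In the corresponding model, (12) then forces the claimed error with conditional probability at least $3/4$. For KL divergence we use here that $nD(M^n\|\widehat M^n)\ge\|\sqrt{nM^n}-\sqrt{n\widehat M^n}\|_2^2$, by Fact 12.

The two failure probabilities thus sum to at least $\frac3{16}e^{-L/2-4}$, which exceeds $2\delta$ for large $n$. ■

It remains to choose the priors and perturbations.

**The $\ell_1$ bound.** Let $P_0$ be the Gamma prior. Given $N=\mu$, $\lambda$ is Gamma with shape $m+\mu$ and rate $2$. By its moment generating function,
$$\varphi_0(\lambda)\overset{\rm def}=\operatorname{Re}\exp\big(2\lambda(1-e^{-\mathrm i/\kappa})\big)\quad\text{satisfies}\quad\mathbb E[\varphi_0(\lambda)\mid N=\mu]=\cos\frac{m+\mu}\kappa .$$
Let $\eta=\sqrt{L/(32K)}$ and $\varphi=\eta\,\varphi_0\,\mathbb 1\{\lambda\le2m\}$. Since $|\varphi_0(\lambda)|\le e^{\lambda/\kappa^2}$ and $\eta\lesssim\kappa^{3/2}e^{-50\kappa}$, we have $|\varphi|\le\eta e^{2\kappa}\le1/2$.

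Write $u(\mu)=\eta\big(\cos\frac{m+\mu}\kappa-\varepsilon(\mu)\big)$, where $\varepsilon$ accounts for the truncation. By Jensen's inequality, for large $\kappa$,
$$\mathbb E[\varepsilon(N)^2]\le\mathbb E\,e^{2\lambda/\kappa^2+(\lambda-2m)/4}=e^{-m/2}\left(\tfrac34-\tfrac2{\kappa^2}\right)^{-m}\le e^{-m/8}.$$
In particular, $K\,\mathbb E[u(N)^2]\le4K\eta^2=L/8$. Also $f_0(\mu+1)/f_0(\mu)=\frac{m+\mu}{2(\mu+1)}\ge\frac12$, so $\mathbb E|\nabla\varepsilon(N)|\le3e^{-m/16}$.

The increment of the cosine has modulus $2\sin\frac1{2\kappa}\cdot\big|\sin\frac{m+\mu+1/2}\kappa\big|$. Moreover,
$$\mathbb E\Big|\sin\frac{m+N+1/2}\kappa\Big|\ge\frac{1-|\mathbb Ee^{2\mathrm iN/\kappa}|}2=\frac{1-(5-4\cos\frac2\kappa)^{-m/2}}2,$$
and the right side tends to $1/2$ as $\kappa\to\infty$. Since $\Pr(N\ge n/2)\le2m/n$, we conclude that
$$\Delta_1\gtrsim\frac\eta\kappa\asymp\sqrt{\frac{\kappa L}n}.$$
For large $\kappa$, Claim 18 gives the $\ell_1$ bound.

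**The KL bound.** For integers $|j|\le8\kappa$, let
$$\lambda^{(j)}=me^{j/\kappa^2}\in[m/2,2m],\qquad\omega_j=\exp\left(m\Big(e^{j/\kappa^2}-1-\frac j{\kappa^2}\Big)\right)\in[1,e^{64\kappa}].$$
Let $P_0$ give $\lambda^{(j)}$ mass proportional to $\omega_j$, and let $\bar\omega$ be the average of the $\omega_j$. Write $y=(\mu-m)/\kappa$. Then $\omega_j\pi_{\lambda^{(j)}}(\mu)=\pi_m(\mu)e^{jy/\kappa}$, so
$$f_0(\mu)=\frac{\pi_m(\mu)A(y)}{\bar\omega},\qquad A(y)\overset{\rm def}=\frac1{16\kappa+1}\sum_{|j|\le8\kappa}e^{jy/\kappa}\ge\frac{e^{7|y|}}{16}.$$

The function $A$ provides the valley. For the oscillation, let $v(y)=\kappa\sinh(y/\kappa)$ and
$$U(y)=\operatorname{Im}\prod_{k=1}^\kappa\Big(1+\frac{\mathrm i\,v(y)}k\Big)=\sum_{|j|\le\kappa}\gamma_je^{jy/\kappa}.$$
The $\gamma_j$ are real, and $\sum_j|\gamma_j|\le\prod_{k=1}^\kappa(1+\kappa/k)=\binom{2\kappa}\kappa\le4^\kappa$.

We have $|U(y)|\le e^{3|y|}$ for all real $y$. For $|y|>\kappa$, this follows from $|U(y)|\le4^\kappa e^{|y|}$. For $|y|\le\kappa$, it follows from $|v|\le1.2|y|$ and
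$$U^2\le\prod_{k\ge1}\Big(1+\frac{v^2}{k^2}\Big)=\frac{\sinh\pi v}{\pi v}\le e^{\pi|v|}.$$

Set $\gamma_j=0$ for $|j|>\kappa$, and define
$$\varphi(\lambda^{(j)})=\eta\,(16\kappa+1)\,\gamma_j,\qquad\eta^2=\frac{L\bar\omega\sqrt m}{384K\kappa}.$$
Since $\eta\lesssim\kappa^2e^{-18\kappa}$, we have $|\varphi|\le1/2$ for large $\kappa$. By construction, $u(\mu)=\eta\,U(y)/A(y)$. Using $\pi_m(\mu)\le m^{-1/2}$,
$$K\,\mathbb E[u(N)^2]\le\frac{16K\eta^2}{\bar\omega\sqrt m}\sum_\mu e^{-|\mu-m|/\kappa}\le\frac{48K\eta^2\kappa}{\bar\omega\sqrt m}=\frac L8 .$$

It remains to bound $\Delta_2$ from below. On $0\le y\le1$, write $U/A=\varrho\sin\phi$, where
$$\varrho=\frac1A\prod_{k=1}^\kappa\Big(1+\frac{v^2}{k^2}\Big)^{1/2},\qquad\phi=\sum_{k=1}^\kappa\arctan\frac vk .$$
On this interval $A\asymp1$ and $|A'|\le8A$, so $\varrho\asymp1$ and $|\varrho'|\lesssim1$. On the other hand,
$$\phi'(y)=\cosh\frac y\kappa\,\sum_{k=1}^\kappa\frac k{k^2+v^2}=\log\kappa+\mathcal O(1).$$
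Hence, for the $\kappa$ multiplicities $m\le\mu<m+\kappa$,
$$\nabla u(\mu)=\frac\eta\kappa\Big(\varrho(y)\cos\phi(y)\,\log\kappa+\mathcal O(1)\Big).$$

As $\kappa\to\infty$, the phases $\phi(y)$ at these multiplicities advance in steps of $(1+o(1))(\log\kappa)/\kappa$ and cover an interval whose length tends to infinity. The fraction of them with $|\cos\phi|\ge1/2$ therefore tends to $2/3$. Since $\kappa\le\sqrt m$, each of these multiplicities has $f_0(\mu)\gtrsim1/(\bar\omega\sqrt m)$. Thus
$$\Delta_2\gtrsim\frac\kappa{\bar\omega\sqrt m}\cdot\frac{\eta^2\log^2\kappa}{\kappa^2}\asymp\frac{L\log^2\kappa}{K\kappa^2}\asymp\frac Ln\,\kappa\log^2\kappa .$$
For large $\kappa$, Claim 18 gives the KL bound. ■

## Appendix C. Prediction

**Proof [Corollary 4]** A natural predictor $q$ corresponds to an estimate $\widehat M^n$ supported on $0$ and the observed multiplicities. It assigns $\widehat M_0$ to "new" and $\widehat M_\mu/\Phi_\mu$ to each symbol of multiplicity $\mu\ge1$. Let $q^*$ be the predictor corresponding to $M^n$ itself. Grouping the outcomes by multiplicity, as in Orlitsky and Suresh (2015), gives
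$$D(\tilde p\|q)-D(\tilde p\|q^*)=\sum_\mu M_\mu\log\frac{M_\mu}{\widehat M_\mu}=D(M^n\|\widehat M^n).$$
Hence $q^*$ is the best natural predictor, and the excess log-loss of $q$ equals $D(M^n\|\widehat M^n)$. The estimator $F^n$ has the required support, so Theorems 1 and 2 give the result. ■
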